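\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\mathrm{Ent}}
\allowdisplaybreaks

\begin{document}

\title{Worst-Case Information Freshness in Reciprocal Gossip Networks With the Connectivity of a Hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a source that sends version updates to $n$ nodes, which spread them by Poisson gossip. Each link has the same rate in both directions, and each node has a fixed rate budget. By counting the edges that enter each set of nodes, Srivastava and Ulukus bounded the version age of the hypercube by $O(\log n\log\log n)$. Its true age is now known to be $\Theta(\log n)$. We ask how stale any other network can be if it satisfies the edge-isoperimetric inequality of the hypercube. We show that a single node can have age $\Theta(\log n\log\log n)$, but that the age averaged over the nodes is always of smaller order. Among networks that are translation-invariant on an abelian group, the worst age is $\Theta(\log n\sqrt{\log\log n})$, with the lower bound holding for infinitely many $n$. Without translation invariance, we prove the same upper bound on the average age up to a factor $\sqrt{\log\log\log n}$. Thus, the worst-case exponent of $\log\log n$ is $1$ for the stalest node and $\frac12$ for the average node.
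\end{abstract}

\section{Introduction}\label{sec1}
Sensor fields, vehicle fleets and other decentralized systems must track a changing process without a frequent direct link to it. Their nodes therefore relay to each other whatever they last heard. How current the nodes are is measured by the age of information \cite{kaul}, or by the version age \cite{yates}, which counts the updates that a node is missing.

Version age in gossip networks was first analyzed in \cite{yates}, which derives a recursion over sets of nodes and finds that the fully-connected network has age $\Theta(\log n)$. \cite{buyukates} bounds the age of the ring by $O(\sqrt n)$. \cite{su} turns the recursion into a general method whose only input is a lower bound on the number of edges entering a set of each size. The method gives $O(n^{1/3})$ for the square grid and $O(\log n\log\log n)$ for the hypercube. \cite{mm} expresses the age through first passage percolation, and shows that the bounds for the ring and the grid have the right order. It also shows, using percolation results specific to the hypercube, that the age of the hypercube is $\Theta(\log n)$. \cite{deykim} finds the limit law of typical passage times under a constant spectral gap and a bound on return probabilities; the hypercube has neither. \cite{giakkoupis} bounds the rumor spreading time through the conductance alone, which gives $O(\log^2 n)$ at the conductance of the hypercube.

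These results leave a question about the connectivity--freshness tradeoff of \cite{su}. The bound in \cite{su} holds for every network with the given connectivity. For the connectivity of a ring or a square grid it cannot be improved, since those networks attain it. The hypercube does not attain it, but some other network with the same connectivity might. In this paper, we ask whether the factor $\log\log n$ is a true cost of this level of connectivity or a loss in the recursion.

We consider networks with reciprocal link rates and a fixed rate budget per node that satisfy the edge-isoperimetric inequality of the hypercube up to a constant factor. We obtain the following results:
\begin{enumerate}
\item A funnel network: It satisfies the inequality with no loss in the constant, and has nodes of age $\Theta(\log n\log\log n)$ (Theorem~\ref{thm1}). Hence, the recursion is optimal for the stalest node.
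\item A diagonal grid, defined for infinitely many $n$: It is translation-invariant, also satisfies the inequality with no loss, and every node has age $\Omega(\log n\sqrt{\log\log n})$ (Theorem~\ref{thm2}).
\item Any network of the class that is translation-invariant on an abelian group: Every node has age $O(\log n\sqrt{\log\log n})$ (Theorem~\ref{thm3}). This matches the diagonal grid.
\item Any network of the class: The age averaged over the nodes is
$O(\log n\sqrt{\log\log n\cdot\log\log\log n})$ (Theorem~\ref{thm4}). We do not know whether the triple logarithm can be removed.
\end{enumerate}
The upper bounds do not depend on the degrees. To our knowledge, the best previous bound for this class was the $O(\log n\log\log n)$ given by the recursion.

The reason for the square root is as follows. As a set $S$ grows, the quantity $\log(n/|S|)$ halves about $\log\log n$ times, and the recursion charges a time of order $\log n$ for each halving. An exceptional node may have to pay these charges one after another. Between two typical nodes, all the scales can be crossed together, and their costs add in squares.

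Our proofs borrow several known ideas. Tori with sides $1/\sqrt k$ are familiar from analysis on the infinite-dimensional torus \cite{bsc}. Theorem~\ref{thm3} uses a discrete analogue of Hamilton's gradient estimate \cite{hamilton}. Theorem~\ref{thm4} uses the hyperbolic-cosine action of \cite{mpr}, Herbst's argument \cite{ledoux}, and decompositions of a measure into concentrated parts in the spirit of \cite{eldan,austin}. Its main new step is to localize the two ends of a curve of probability distributions in turn.

\section{System Model and the Version Age Metric}\label{sec2}
The source creates new versions at rate $\lambda_e$, and sends its current version to each of the $n$ nodes of a set $\mathcal N$ at rate $\lambda/n$. Node $x$ sends its version to node $y$ at rate $\lambda_{xy}$, and $y$ keeps the newer of the two. All of these events form independent Poisson processes. Throughout the paper, the rates are reciprocal and obey a budget,
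\begin{align}
\lambda_{xy}=\lambda_{yx},\qquad \sum_{y\neq x}\lambda_{xy}\le\lambda. \label{model}
\end{align}

Let $X_x(t)$ be the number of versions by which node $x$ trails the source. For a nonempty set $S$, let $v_S=\lim_{t\to\infty}\E[\min_{x\in S}X_x(t)]$. We write $v_x=v_{\{x\}}$, and we call $\bar v=\frac1n\sum_xv_x$ the average age. All ages are proportional to $\lambda_e/\lambda$ when the ratios $\lambda_{xy}/\lambda$ are fixed, so we set $\lambda_e=\lambda=1$. We denote by $\Lambda$ the symmetric stochastic matrix with off-diagonal entries $\lambda_{xy}$. For a matrix $Q$ and sets $A,B$, we write $Q(A,B)=\sum_{x\in A,y\in B}Q_{xy}$. The rate into $S$ from a node $y\notin S$ is $\lambda_y(S)=\Lambda(y,S)$, and the total incoming rate is $\Phi(S)=\Lambda(S^c,S)=\Phi(S^c)$.

\paragraph{Description of a Cube-Connected Network:}
For a fixed $\alpha\in(0,1]$, a network satisfying \eqref{model} is \emph{$\alpha$-cube-connected} if
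\begin{align}
\Phi(S)\ge\alpha\,|S|\,\frac{\log(n/|S|)}{\log n},\qquad 1\le|S|\le\frac n2. \label{cube}
\end{align}
In the hypercube, at least $|S|\log_2(n/|S|)$ edges enter $S$ \cite{hart}, and each has rate $1/\log_2n$. Thus, the hypercube is $1$-cube-connected.

\paragraph{Description of a Translation-Invariant Network:}
Here $\mathcal N$ is a finite abelian group and $\lambda_{xy}$ depends only on $y-x$. All nodes then have the same age. The wrapped-around grids, generalized rings and hypercubes of \cite{su} are of this type.

\paragraph{Description of a Grouped Network:}
The nodes are divided into groups $V_i$ of sizes $w_i\ge2$, and $Q$ is a stochastic matrix with $w_iQ_{ik}=w_kQ_{ki}$. A node of $V_i$ sends to each node of a different group $V_k$ at rate $Q_{ik}/w_k$, and to each other node of $V_i$ at rate $Q_{ii}/(w_i-1)$. These rates satisfy \eqref{model} and use the whole budget. The group index of a random walk with matrix $\Lambda$ is a Markov chain with matrix $Q$.

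\medskip
Logarithms are natural, $n$ is sufficiently large, and constants may depend on $\alpha$ only. We use the abbreviations
\begin{align}
M=\frac{2\log n}{\alpha},\qquad K=\log\log n.
\end{align}

\section{The Recursive Equations and Upper/Lower Bounds}\label{sec3}
The recursion of \cite{yates} reads
\begin{align}
v_S=\frac{1+\sum_{y\notin S}\lambda_y(S)\,v_{S\cup\{y\}}}{|S|/n+\Phi(S)}. \label{rec}
\end{align}
Following \cite{mm}, we solve it by first passage percolation. Give each unordered link $\{x,y\}$ an independent exponential length of rate $\lambda_{xy}$. Let $T$ be the shortest path distance, and let $\tau(x,y)=\E T(x,y)$, which is also a metric. As $u$ increases, the ball $S_u=\{y:T(S,y)\le u\}$ is a Markov chain that adds $y$ at rate $\lambda_y(S_u)$. Equation \eqref{rec} is the first-step equation for the mean lifetime of this chain when it is killed at rate $|S_u|/n$. Hence,
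\begin{align}
v_x=\E\min_z\big(T(x,z)+\xi_z\big), \label{fpp}
\end{align}
where the $\xi_z$ are further independent exponential variables of rate $1/n$.

Our first lemma contains the bound of \cite{su}, in the form that we need.

\begin{lemma}\label{lem_ub}
We have $v_x\le1+\frac1n\sum_z\tau(x,z)$. In an $\alpha$-cube-connected network, $\tau(x,z)=O(\log n\log\log n)$ for all $x,z$.
\end{lemma}

\begin{Proof}
The smallest $\xi_z$ has mean $1$, and its index is uniform and independent of $T$. This gives the first claim. The ball remains at a set $S$ for a mean time $1/\Phi(S)$. Therefore,
$\tau(x,z)\le2\sum_{j\le n/2}\frac{\log n}{\alpha j\log(n/j)}$, which gives the second claim.
\end{Proof}

\begin{lemma}\label{lem_lb}
For every node $x$, set $F$ and time $t>0$,
\begin{align}
v_x\ge t\left(1-\frac{t|F^c|}{n}-\sum_{k\ge0}\frac{t^k}{k!}\Lambda^k(x,F)\right).
\end{align}
\end{lemma}

\begin{Proof}
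If the minimum in \eqref{fpp} is at most $t$, then either $\xi_z\le t$ for some $z\notin F$, or $T(x,F)\le t$. A given self-avoiding path of $k$ links has length at most $t$ with probability at most $t^k/k!$ times the product of its rates. A union bound completes the proof.
\end{Proof}

Next, we pass from sets to functions by the usual co-area argument. For $f\ge0$, let $\Ent(f)=\sum_xf_x\log(nf_x/\sum_yf_y)$, so that $\Ent(1_S)=|S|\log(n/|S|)$. Let $\mu$ be the uniform distribution and $D$ the relative entropy. For a distribution $\rho$, we write $H(\rho)=\Ent(\rho)=D(\rho\|\mu)$.

\begin{lemma}\label{lem_ent}
(a) If $|S|\le n/2$, then $\Ent(1_{S^c})\le\Ent(1_S)$.

(b) If $\Ent(1_S)\le\gamma\Phi(S)$ for every level set $S=\{f>u\}$ of a function $f\ge0$, then $\Ent(f)\le\gamma\sum_{x,y}\Lambda_{xy}(f_x-f_y)_+$.

(c) In an $\alpha$-cube-connected network, $H(\rho)^2\le M^2\big(1-\sum_{x,y}\Lambda_{xy}\sqrt{\rho_x\rho_y}\big)$ for every distribution $\rho$.
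\end{lemma}

\begin{Proof}
The function $p\log\frac1p-(1-p)\log\frac1{1-p}$ is concave on $[0,\frac12]$ and vanishes at both ends, which proves (a). The functional $\Ent$ is convex and homogeneous, and hence subadditive. Applying it to $f=\int_0^\infty1_{\{f>u\}}du$ proves (b). For (c), we may use (b) with $\gamma=M/2$, by (a) and \eqref{cube}. Then, by the Cauchy--Schwarz inequality,
\begin{align}
\sum_{x,y}\Lambda_{xy}(\rho_x-\rho_y)_+
&=\frac12\sum_{x,y}\Lambda_{xy}|\sqrt{\rho_x}-\sqrt{\rho_y}|(\sqrt{\rho_x}+\sqrt{\rho_y})\\
&\le\Big(2-2\sum_{x,y}\Lambda_{xy}\sqrt{\rho_x\rho_y}\Big)^{1/2},
\end{align}
which proves (c).
\end{Proof}

Both of our examples are grouped networks. The next lemma shows that it suffices to check their connectivity on unions of groups.

\begin{lemma}\label{lem_group}
Suppose that all groups of a grouped network have at least $n^{31/32}$ nodes, and that $\Ent(1_S)\le\frac14\Phi(S)\log n$ for every union of groups $S$ with $|S|\le n/2$. Then, the network is $1$-cube-connected.
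\end{lemma}

\begin{Proof}
Take any $S$ with $j=|S|\le n/2$, and let $f_i=|S\cap V_i|/w_i$. Then,
\begin{align}
\Phi(S)\ge\varphi:=\sum_{i,k}w_iQ_{ik}f_i(1-f_k).
\end{align}
If $j=1$, then $\Phi(S)=1$, as required. If $2\le j\le\frac12n^{31/32}$, then $f_k\le jn^{-31/32}\le\log j/\log n$; the last inequality holds at both ends of the range, and in between by concavity. Thus, $\varphi\ge j(1-\log j/\log n)$, which is \eqref{cube}.

Now, let $j>\frac12n^{31/32}$. Viewing $f$ as a function on the nodes, we have
\begin{align}
j\log\frac nj=\Ent(f)+\sum_iw_if_i\log\frac1{f_i}.
\end{align}
Since $(f_i-f_k)_+\le f_i(1-f_k)$, Lemma~\ref{lem_ent}(a) and (b) give $\Ent(f)\le\frac14\varphi\log n$. The terms with $f_i<n^{-1/16}$ sum to at most $n^{15/16}\log n=o(j)$. In the other terms, $\log(1/f_i)\le\frac18(1-f_i)\log n$ by convexity. Also, $\sum_iw_if_i(1-f_i)\le\varphi$, because $2f_if_k\le f_i^2+f_k^2$. Hence, $(1-o(1))\,j\log(n/j)\le\frac38\varphi\log n$, which implies \eqref{cube}.
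\end{Proof}

\section{Version Age in a Funnel Network}\label{sec4}
In this section, we build a network in which the neighborhoods of some nodes grow as slowly as \eqref{cube} permits, up to a constant. Let
\begin{align}
h_i=\frac{\log n}{32}\left(1-\frac{32}{\log n}\right)^i,
\end{align}
and let $L$ be the first index with $h_L<\sqrt{\log n}$. Then, $L=\Theta(\log n\log\log n)$. The \emph{funnel} is the grouped network with $w_i=\lceil ne^{-h_i}\rceil$ for $0\le i<L$, and with all remaining nodes in $V_L$. For $i<L$, we set $Q_{i,i+1}=\frac12$ and $Q_{i+1,i}=w_i/(2w_{i+1})$. The rest of each row is placed on the diagonal. Note that $|V_L^c|\le2Lne^{-\sqrt{\log n}}=o(n/L)$.

Our first main result is the following.

\begin{theorem}\label{thm1}
For all large $n$, the funnel is $1$-cube-connected, and every node $x\in V_0$ has $v_x=\Theta(\log n\log\log n)$.
\end{theorem}

\begin{Proof}
A union of groups $S$ with $1\le|S|\le n/2$ omits $V_L$. Let $V_i$ be its last group, so that $\Phi(S)\ge w_i/2$ and $\log(n/|S|)\le h_i$. For $k<i$, we have $h_k-h_{k+1}\ge32h_i/\log n$. Summing a geometric series gives $|S|\le2w_i(1+\frac{\log n}{32h_i})$. Therefore,
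\begin{align}
\Ent(1_S)\le2w_i\left(h_i+\frac{\log n}{32}\right)\le\frac{w_i\log n}{8}\le\frac14\Phi(S)\log n,
\end{align}
and Lemma~\ref{lem_group} applies.

Next, we use Lemma~\ref{lem_lb} with $F=V_L$ and $t=L/4$. We have $t|F^c|/n\to0$. Reaching $F$ from $V_0$ takes at least $L$ steps, and $\sum_{k\ge L}t^k/k!\le e^{et-L}\to0$. Thus, $v_x\ge(1-o(1))L/4$. Lemma~\ref{lem_ub} gives the upper bound.
\end{Proof}

\section{Version Age in a Diagonal Grid}\label{sec5}
In this section, we make every node stale. Let $m$ be a large integer and $d=\lfloor\sqrt m\rfloor$. For $1\le k\le d$, let $\ell_k$ be the largest odd integer not exceeding $m/\sqrt k$, and let
$\Gamma=\mathbb Z_{\ell_1}\times\cdots\times\mathbb Z_{\ell_d}$. Then, $\log|\Gamma|\le m$. The \emph{diagonal grid} has a group of $w=\lceil e^{C_0m}\rceil$ nodes at each point of $\Gamma$, where $C_0$ is an absolute constant chosen below. One step of $Q$ adds a uniform vector from $\{-1,1\}^d$. This network is translation-invariant on $\Gamma\times\mathbb Z_w$, and each node divides its rate equally among its neighbors.

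\begin{lemma}\label{lem_grid}
There is an absolute constant $c_0>0$ such that $\Phi(S)\ge\frac{c_0}{m}\Ent(1_S)$ for every union of groups $S$ with $|S|\le n/2$.
\end{lemma}

\begin{Proof}
Write $S=A\times\mathbb Z_w$, and let $h=\log(|\Gamma|/|A|)\in[\log2,m]$. Then, $\Phi(S)/|S|$ is the probability that one step from a uniform point of $A$ leaves $A$. Set $t=\lceil2\pi m/h\rceil\le8m/h$.

We define a random path of $t$ steps from a uniform point $x_0\in\Gamma$. Independently for each coordinate $k$, choose a uniform sign $s_k$ and a uniform $U_k\in\{0,\ldots,t\}$. Coordinate $k$ moves by $s_k$ in the first $U_k$ steps and by $-s_k$ afterwards. Each single step is uniform on $\{-1,1\}^d$ and starts from an independent uniform point. Hence, by a union bound,
\begin{align}
\Prob(x_t\notin A\mid x_0\in A)\le t\,\frac{\Phi(S)}{|S|}. \label{escape}
\end{align}

We bound the left side from below by Fourier analysis. The displacement in coordinate $k$ has the law of $2U_k-t$. As $\ell_k$ is odd, we can index the characters by integer vectors $\xi$ with $|\xi_k|<\ell_k/2$, so that $\chi_\xi(2y)=\exp(2\pi\mathrm i\sum_k\xi_ky_k/\ell_k)$. The law $\nu$ of the displacement then satisfies
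\begin{align}
|\hat\nu(\xi)|=\prod_k\left|\frac{\sin((t+1)\pi\xi_k/\ell_k)}{(t+1)\sin(\pi\xi_k/\ell_k)}\right|
\le\exp\Big(-c_1\sum_k\min\{1,t^2\xi_k^2/\ell_k^2\}\Big),
\end{align}
by the standard bound for the Dirichlet kernel, where $c_1>0$ is absolute. Thus, $|\hat\nu(\xi)|\le e^{-c_1}$ unless $\sum_kk\xi_k^2\le m^2/t^2$. We have $\sum_{j\in\mathbb Z}e^{-uj^2}\le\coth(u/2)$ and $\int_0^\infty\log\coth(u/2)\,du=\pi^2/4$. So, for any $\beta>0$, the number of exceptional $\xi$ is at most
\begin{align}
e^{\beta m^2/t^2}\prod_k\coth\frac{\beta k}{2}\le\exp\left(\frac{\beta m^2}{t^2}+\frac{\pi^2}{4\beta}\right).
\end{align}
For $\beta=\pi t/(2m)$, this equals $e^{\pi m/t}\le e^{h/2}$.

By Parseval's identity, $\Prob(x_t\in A\mid x_0\in A)$ is an average of the $\hat\nu(\xi)$ with weights $|\hat1_A(\xi)|^2/(|A||\Gamma|)\le e^{-h}$. The exceptional $\xi$ therefore have total weight at most $e^{-h/2}\le2^{-1/2}$. Hence, the left side of \eqref{escape} is at least $(1-e^{-c_1})(1-2^{-1/2})$, and the lemma follows.
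\end{Proof}

We now fix $C_0=\max\{31,4/c_0\}$ and prove our second main result.

\begin{theorem}\label{thm2}
For all large $m$, the diagonal grid is $1$-cube-connected, and every node has $v_x=\Omega(\log n\sqrt{\log\log n})$.
\end{theorem}

\begin{Proof}
By the choice of $C_0$, we have $w\ge n^{31/32}$ and $m/c_0\le\frac14\log n$. Lemmas~\ref{lem_group} and \ref{lem_grid} give the first claim. Note also that $\log n=\Theta(m)$.

For $z\in\Gamma$, let $\|z\|^2=\sum_k|z_k|^2$, where $|z_k|$ is the distance from $z_k$ to $0$ in $\mathbb Z_{\ell_k}$. Let $r^2=m^2\log m/500$, and let $F$ be the union of the groups with $\|z\|\ge r$. For uniform $z$, the variables $|z_k|^2$ are independent, lie in $[0,m^2/(4k)]$, and have means $(\ell_k^2-1)/12\ge m^2/(50k)$. Their sum over $\sqrt d\le k\le d$ has mean at least $2r^2$. Hoeffding's inequality gives $|F^c|/n\le e^{-\Omega(\sqrt d)}=o(1/r)$.

Let $x$ lie in the group at $0$, and let $W_k$ be a sum of $k$ independent uniform sign vectors in $\mathbb R^d$. For every unit vector $u$, we have $\E e^{\langle u,W_k\rangle}\le e^{k/2}$. Using a $\frac12$-net of the unit sphere with at most $5^d$ points, we obtain
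\begin{align}
\Lambda^k(x,F)\le\Prob(\|W_k\|_2\ge r)\le5^de^{k/2-r/2}.
\end{align}
For $t=r/4$, the sum in Lemma~\ref{lem_lb} is at most $5^d\exp(r\sqrt e/4-r/2)\to0$. Thus, $v_x\ge(1-o(1))r/4$, which has the stated order.
\end{Proof}

\section{From Passage Times to a Random Walk}\label{sec6}
From here on, the network is an arbitrary $\alpha$-cube-connected network. In this section, we bound $\tau$ in terms of a random walk that stops before each step with probability $\frac12$. Its stopping law is the stochastic matrix
\begin{align}
G_\Lambda=\sum_{k\ge0}2^{-k-1}\Lambda^k,\qquad\text{which satisfies}\qquad\Lambda G_\Lambda=2G_\Lambda-\mathrm{Id}. \label{green}
\end{align}
A very weak link may help the walk without helping gossip, so we will first discard a small part of the network. We begin with a growth estimate.

\begin{lemma}\label{lem_grow}
Let $\omega:\mathcal N\to[0,1]$, and write $\omega(S)=\sum_{x\in S}\omega_x$. Let $\mathcal F$ be a family of sets, each satisfying $\sum_{y\notin S}\lambda_y(S)\omega_y\ge\beta\omega(S)$. If $\omega(S_0)\ge1$, then the ball $S_u$ stays in $\mathcal F$ up to time $r$ with probability at most $ne^{-\beta r/2}$.
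\end{lemma}

\begin{Proof}
At a set $S\in\mathcal F$ with $\omega(S)\ge1$, the drift of $1/\omega(S_u)$ is
\begin{align}
-\sum_{y\notin S}\frac{\lambda_y(S)\,\omega_y}{\omega(S)(\omega(S)+\omega_y)}\le-\frac{\beta}{2\omega(S)}.
\end{align}
Hence, $e^{\beta u/2}/\omega(S_u)$ is a supermartingale until the ball leaves $\mathcal F$. It starts at a value of at most $1$, and $\omega(S_u)\le n$.
\end{Proof}

\begin{lemma}\label{lem_walk}
By replacing some entries of $\Lambda$ with zero, we can obtain a symmetric matrix $P$ such that $\zeta:=1-\frac1n\sum_{x,y}P_{xy}\le24n^{-1/4}$, and such that $G=\sum_{k\ge0}2^{-k-1}P^k$ satisfies
\begin{align}
\tau(x,z)=O\left(\log n+\log\frac1{G_{xz}}\right)\qquad\text{for all }x,z. \label{tauG}
\end{align}
If the network is translation-invariant, then so is $P$.
\end{lemma}

\begin{Proof}
Let $r=32\log n/\alpha$. We apply Lemma~\ref{lem_grow} twice. First, take $\omega=1$ and $\beta=\alpha/4$. By \eqref{cube}, the ball of radius $r$ around a given node has fewer than $n^{3/4}$ nodes with probability at most $n^{-3}$. Second, let $A,B$ be sets with $G_\Lambda(A,B)\ge1$, and take $\omega_x=G_\Lambda(x,B)$. By \eqref{green}, $\Lambda\omega=2\omega$ outside $B$. So, if $S$ is disjoint from $B$, then
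\begin{align}
\sum_{y\notin S}\lambda_y(S)\omega_y=2\omega(S)-\sum_{x,y\in S}\Lambda_{xy}\omega_y\ge\omega(S).
\end{align}
Therefore, $\Prob(T(A,B)>r)\le n^{-15}$.

Next, we write each link length as twice the minimum of two independent copies. The copies define independent metrics $T',T''$, each distributed as $T$, with $T\le2\min\{T',T''\}$. Suppose that all $T'$-balls of radius $r$ have at least $n^{3/4}$ nodes. A maximal set of nodes with pairwise $T'$-distances above $2r$ then has at most $n^{1/4}$ members. Assigning each node to its nearest member gives at most $n^{1/4}$ cells, each of $T'$-diameter at most $4r$. Given $T'$, we apply the second estimate to $T''$ and to each pair of cells $A,B$ with $G_\Lambda(A,B)\ge1$. Outside an event of total probability $2n^{-2}$, we get $T(x,y)\le18r$ for all $x\in A$ and $y\in B$ in all such pairs. The other pairs of cells have total $G_\Lambda$-weight at most $n^{1/2}$. Hence,
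\begin{align}
\sum_{x,y}G_\Lambda(x,y)\,\Prob(T(x,y)>18r)\le2n^{1/2}. \label{farsum}
\end{align}

Call $x,y$ \emph{far} if $\tau(x,y)>36r$. Restarting the ball gives $\Prob(T(x,y)>ku)\le\Prob(T(x,y)>u)^k$, so a far pair has $\Prob(T(x,y)>18r)\ge\frac12$. By \eqref{farsum}, the far pairs have total $G_\Lambda$-weight at most $4n^{1/2}$. Call $x$ \emph{bad} if $G_\Lambda(x,\cdot)$ gives weight more than $n^{-1/4}$ to the nodes far from $x$. There are at most $4n^{3/4}$ bad nodes. We define $P$ by deleting the entries of far pairs, and the rows and columns of bad nodes. Since $\Lambda\le4G_\Lambda$ entrywise, the deleted weight is at most $16n^{1/2}+8n^{3/4}$, which bounds $\zeta$. The construction respects every symmetry of $\Lambda$.

Finally, $G_{xz}$ is the probability that the walk from $x$ stops at $z$ without using a deleted entry. If $x$ is bad, then $G_{xz}=0$ for $z\ne x$, and \eqref{tauG} is trivial. From a node that is not bad, the walk ever visits a far node with probability at most $2n^{-1/4}$, since it stops there with probability $\frac12$. If it uses no deleted entry, then the first far node that it visits is not bad, and lies within $\tau$-distance $72r$ of the start. By the strong Markov property,
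\begin{align}
G_{xz}\le(2n^{-1/4})^{\lfloor\tau(x,z)/(72r)\rfloor},
\end{align}
which implies \eqref{tauG}.
\end{Proof}

We keep $P$, $G$ and $\zeta$ for the rest of the paper, and we define $I(\rho)=1-\sum_{x,y}P_{xy}\sqrt{\rho_x\rho_y}$. Since $P\le\Lambda$ entrywise, Lemma~\ref{lem_ent}(c) gives
\begin{align}
H(\rho)^2\le M^2I(\rho),\qquad\text{while}\qquad I(\mu)=\zeta. \label{HI}
\end{align}

\section{Version Age in a Translation-Invariant Network}\label{sec7}
In this section, the network is translation-invariant, and we write $P_y=P_{0y}$. Let $p_t$ be the law of $\sum_yN_yy$, where the $N_y$ are independent Poisson variables with means $tP_y$. Its Fourier coefficients are positive and nonincreasing in $t$. Hence, $p_t(0)$ is nonincreasing, and
\begin{align}
|np_t(x)-1|\le np_t(0)-1. \label{fourier}
\end{align}
We first bound $p_t$ from above by a Nash-type argument.

\begin{lemma}\label{lem_return}
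For $0<t\le8M^2$, we have $\log(np_t(0))\le2M^2/t$.
\end{lemma}

\begin{Proof}
Let $\psi(t)=\log(np_{2t}(0))=\log(n\|p_t\|_2^2)$ and $\rho=p_t^2/\|p_t\|_2^2$. Differentiation gives $\psi'=-2(I(\rho)-\zeta)$. By Jensen's inequality, $H(\rho)\ge-2\log\sum_x\sqrt{\rho_x/n}=\psi$. Thus, by \eqref{HI} and the bound on $\zeta$, we have $\psi'\le-\psi^2/M^2$ whenever $\psi\ge\frac14$. As $\psi$ is nonincreasing, it follows that $\psi(t)\le\max\{\frac14,M^2/t\}$.
\end{Proof}

Next, we bound $p_t$ from below at a typical point. Let $\mathcal L(t)=-\frac1n\sum_x\log(np_t(x))$. By Lemma~\ref{lem_return} and \eqref{fourier}, we have $np_{8M^2}\ge2-e^{1/4}$ everywhere. Hence, $\mathcal L(8M^2)\le1$, and $p_t>0$ for all $t>0$.

\begin{lemma}\label{lem_ham}
For all $t>0$, we have $-\frac{d}{dt}\big(t\mathcal L(t)\big)\le\log(np_{t/8}(0))$.
\end{lemma}

\begin{Proof}
Fix $x$, and let $r_y(x)=p_t(x-y)/p_t(x)$. Given that $\sum_yN_yy=x$, the mean of $N_y$ is $tP_yr_y(x)$. Multiply the Poisson means by arbitrary numbers $u_y\ge\frac18$, and let $\tilde p$ be the new law of the sum. It has $p_{t/8}$ as a convolution factor, so $\tilde p(x)\le p_{t/8}(0)$. On the other hand, a change of measure and Jensen's inequality give
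\begin{align}
\frac{\tilde p(x)}{p_t(x)}
&=\E\Big[\prod_yu_y^{N_y}e^{-tP_y(u_y-1)}\,\Big|\,\sum_yN_yy=x\Big]\\
&\ge\exp\Big(t\sum_yP_y\big(r_y(x)\log u_y-u_y+1\big)\Big).
\end{align}
With $F(r)=\max_{u\ge1/8}(r\log u-u+1)\ge0$, we conclude that
\begin{align}
t\sum_yP_yF(r_y(x))\le\log\frac{p_{t/8}(0)}{p_t(x)}. \label{ham}
\end{align}

We claim that $F(r)+F(1/r)\ge r+1/r-2$. For $1\le r\le8$, this reduces to the elementary inequality $\log r\ge2(r-1)/(r+1)$. For $r\ge8$, it holds because $F(r)=r\log r-r+1\ge r$. The involution $(x,y)\mapsto(x-y,-y)$ preserves $P_y$ and inverts $r_y(x)$. Therefore,
\begin{align}
-t\mathcal L'(t)=\frac tn\sum_{x,y}P_y(r_y(x)-1)\le\frac tn\sum_{x,y}P_yF(r_y(x))\le\mathcal L(t)+\log(np_{t/8}(0)),
\end{align}
where the last step is the average of \eqref{ham}.
\end{Proof}

We are now ready for our third main result.

\begin{theorem}\label{thm3}
In a translation-invariant $\alpha$-cube-connected network, every node has $v_x=O(\log n\sqrt{\log\log n})$.
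\end{theorem}

\begin{Proof}
Let $t=M\sqrt K$. Integrating Lemma~\ref{lem_ham} from $t$ to $8M^2$ and using Lemma~\ref{lem_return},
\begin{align}
t\mathcal L(t)\le8M^2+16M^2\log\frac{8M^2}{t}=O(M^2K).
\end{align}
Thus, $\mathcal L(t)=O(M\sqrt K)$. Since $p_u\ge e^{-(u-t)}p_t$ for $u\ge t$, we have
\begin{align}
G_{0z}=\int_0^\infty e^{-(1+\zeta)u}p_u(z)\,du\ge\frac13e^{-2t}p_t(z).
\end{align}
Hence, $\frac1n\sum_z\log(1/G_{0z})\le2t+\log(3n)+\mathcal L(t)=O(M\sqrt K)$. Lemmas~\ref{lem_ub} and \ref{lem_walk} complete the proof.
\end{Proof}

\section{Version Age in a General Cube-Connected Network}\label{sec8}
In this section, we drop translation invariance. We define the symmetric function
\begin{align}
\delta(x,z)=-\frac12\log\big(G_{xz}+e^{-2M^2}\big),
\end{align}
and extend it to distributions by $\delta(\rho,\nu)=\sum_{x,z}\rho_x\nu_z\delta(x,z)$. We have $\delta(z,z)\le1$ and $\delta(x,z)\ge\min\{M^2,\frac12\log(1/G_{xz})\}-1$. Since $\tau\le M^2$ by Lemma~\ref{lem_ub}, that lemma and \eqref{tauG} give
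\begin{align}
\bar v=O\big(\log n+\delta(\mu,\mu)\big). \label{vdelta}
\end{align}

To bound $\delta(\mu,\mu)$, we start from the constant curve of distributions joining $\mu$ to $\mu$. We then condition the curve on finer and finer noisy observations of its two ends, in turn. Each observation adds a controlled amount to an action, which plays the role of the squared length of the curve. It also has little effect on the opposite end, so the mean of $\delta$ between the ends is nearly preserved. When the ends have become concentrated, this mean is bounded through the action.

\subsection{Concentrated Distributions}
We write $\rho(f)=\sum_x\rho_xf_x$. Call $f$ \emph{smooth} if $|f|\le M^2$ and $\sum_yP_{xy}e^{2(f_x-f_y)}\le2$ for all $x$. The smooth functions form a compact convex set. As $PG\le2G$ entrywise, $\delta(\rho,\cdot)$ is smooth for every distribution $\rho$. For smooth $f$, any distribution $\rho$ and $|\theta|\le1$,
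\begin{align}
\sum_{x,y}P_{xy}\sqrt{\rho_x\rho_y}\,\big(\cosh(\theta(f_x-f_y))-1\big)
\le\theta^2\sum_{x,y}P_{xy}\sqrt{\rho_x\rho_y}\,e^{f_x-f_y}\le2\theta^2. \label{smooth}
\end{align}
The first step uses $\cosh(\theta u)-1\le\theta^2\cosh u$ and symmetry, and the second is the Cauchy--Schwarz inequality.

Call a distribution $\sigma$ \emph{$t$-concentrated} if $\log\sigma(e^{\theta f})\le\theta\sigma(f)+t\theta^2$ for all smooth $f$ and $|\theta|\le1$. By Hoeffding's lemma, every distribution is $M^4$-concentrated. If $\sigma$ is $t$-concentrated, then the variational formula for relative entropy gives
\begin{align}
|\nu(f)-\sigma(f)|\le\frac{D(\nu\|\sigma)}{\theta}+t\theta \label{transport}
\end{align}
for every distribution $\nu$, smooth $f$ and $0<\theta\le1$.

Suppose that a node with law $\rho$ is observed through a channel $q(a|x)$, and that output $a$ has probability $p_a$ and posterior $\rho^a$. Then,
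\begin{align}
\sum_ap_aH(\rho^a)-H(\rho)&=\sum_ap_aD(\rho^a\|\rho), \label{dH}\\
\sum_ap_aI(\rho^a)-I(\rho)&=\sum_{x,y}P_{xy}\sqrt{\rho_x\rho_y}\,\Big(1-\sum_a\sqrt{q(a|x)q(a|y)}\Big). \label{dI}
\end{align}
Both are nonnegative, and the first is the mutual information.

\begin{lemma}\label{lem_blob}
For $0<t\le M^5$, there is a random distribution $\sigma$ with finitely many values, all strictly positive and $t$-concentrated, such that $\E\sigma=\mu$ and $\E H(\sigma)\le2M^2/t$.
\end{lemma}

\begin{Proof}
Choose $\sigma$ to maximize $\E[H(\sigma)-tI(\sigma)]$ subject to $\E\sigma=\mu$. A maximizer with finitely many values exists, because the convex hull of the graph of the continuous function $H-tI$ is compact. Comparison with the constant $\mu$ gives $\E I(\sigma)\le\E H(\sigma)/t+\zeta$. Together with \eqref{HI}, this yields $\E H(\sigma)\le M^2/t+M\sqrt\zeta\le2M^2/t$.

Fix a value $\sigma$, a smooth $f$ and $|\theta|\le1$. Let $u=e^{\theta f}/\sigma(e^{\theta f})$ and $\tilde\sigma=u\sigma$. We split $\sigma$ further by the binary channel with $q(1|x)=\eta u_x$, for small $\eta>0$. The quantity \eqref{dH} is at least $\eta D(\tilde\sigma\|\sigma)$. By \eqref{smooth}, the quantity \eqref{dI} equals
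\begin{align}
\eta\sum_{x,y}P_{xy}\sqrt{\tilde\sigma_x\tilde\sigma_y}\,\Big(\cosh\frac{\theta(f_x-f_y)}2-1\Big)+O(\eta^2)\le\frac{\eta\theta^2}2+O(\eta^2).
\end{align}
Maximality therefore forces $D(\tilde\sigma\|\sigma)\le t\theta^2/2$. Since $D(\tilde\sigma\|\sigma)=\theta^2\frac{d}{d\theta}\big(\theta^{-1}\log\sigma(e^{\theta f})\big)$, integration shows that $\sigma$ is $\frac t2$-concentrated.

To obtain positivity, replace each value by $(1-\eta)\sigma+\eta\mu$. This preserves the mean and does not increase $H$. The function $\theta^{-2}(\log\sigma(e^{\theta f})-\theta\sigma(f))$ extends continuously to the compact set of all triples $(\sigma,f,\theta)$. So, for small $\eta$, the new values are $t$-concentrated.
\end{Proof}

If $\sigma$ takes the value $\sigma^a$ with probability $\pi_a$, we call $q(a|x)=n\pi_a\sigma^a_x$ the \emph{$t$-channel}. Under the uniform input, its posteriors are the $\sigma^a$ and its mutual information is $\E H(\sigma)$.

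\subsection{Routes and Their Action}
A \emph{route} is a continuous family $(\rho_s,J_s)$, $0\le s\le1$. Here, $\rho_s$ is a strictly positive distribution, $J_s$ is an antisymmetric matrix that vanishes wherever $P$ does, and $\frac{d}{ds}\rho_s(y)=\sum_xJ_s(x,y)$. A \emph{noise} is a positive continuous function $\epsilon_s$ on $[0,1]$. Let
\begin{align}
\Psi(J,c)=\sup_{\theta\in\mathbb R}\big[\theta J-2c(\cosh\theta-1)\big],\qquad c_s(x,y)=\epsilon_sP_{xy}\sqrt{\rho_s(x)\rho_s(y)}.
\end{align}
We define the \emph{action} $\mathcal A$ and the \emph{roughness} $\mathcal B$ of the route as
\begin{align}
\mathcal A=\int_0^1\epsilon_s\sum_{\{x,y\}}\Psi\big(J_s(x,y),c_s(x,y)\big)\,ds,\qquad
\mathcal B=\int_0^1\epsilon_s^2\,I(\rho_s)\,ds,
\end{align}
where the sum is over unordered pairs of distinct nodes with $P_{xy}>0$.

\begin{lemma}\label{lem_action}
Lowering the noise does not increase the action. If $\epsilon_s\ge\kappa>0$ for all $s$, then $|\rho_1(f)-\rho_0(f)|\le\mathcal A/\kappa+2\kappa$ for every smooth $f$.
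\end{lemma}

\begin{Proof}
We have $\epsilon\Psi(J,\epsilon c)=\sup_u[uJ-2c\,\epsilon^2(\cosh(u/\epsilon)-1)]$, and $\epsilon^2(\cosh(u/\epsilon)-1)$ is nonincreasing in $\epsilon$. This proves the first claim. For the second, take $u=\pm\kappa(f_y-f_x)$ on each pair, and use \eqref{smooth} with $\theta=\kappa/\epsilon_s$. This gives $\pm\kappa\frac{d}{ds}\rho_s(f)\le\epsilon_s\sum_{\{x,y\}}\Psi+2\kappa^2$, which we integrate over $s$.
\end{Proof}

We now describe how to \emph{refine} a route at the end $s=0$, given a noise and a strictly positive channel. For each pair in the sum above, let $j_s(x,y)$ and $j_s(y,x)$ be the unique positive numbers with
\begin{align}
j_s(x,y)-j_s(y,x)=J_s(x,y),\qquad j_s(x,y)\,j_s(y,x)=c_s(x,y)^2. \label{flux}
\end{align}
Let $Y_s$ be the Markov chain with initial law $\rho_0$ and jump rates $j_s(x,y)/\rho_s(x)$. By the forward equation, $Y_s$ has law $\rho_s$. We observe $Y_0$ through the channel, obtaining output $a$ with probability $p_a$, and we set $q_s(a|x)=\Prob(a\mid Y_s=x)>0$. Given $a$, the chain has the same jump rates as before. Its marginals and fluxes are therefore
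\begin{align}
\rho^a_s(x)=\frac{\rho_s(x)q_s(a|x)}{p_a},\qquad j^a_s(x,y)=\frac{j_s(x,y)q_s(a|x)}{p_a}.
\end{align}
The refinement is the random route that equals $(\rho^a_s,J^a_s)$ with probability $p_a$, where $J^a_s(x,y)=j^a_s(x,y)-j^a_s(y,x)$. Note that $\sum_ap_a\rho_s^a=\rho_s$ for every $s$.

Refinement at $s=1$ is defined by reversing the route. We call the observed end \emph{active} and the other end \emph{passive}. A random route with finitely many values is refined value by value. We call it \emph{balanced} if $\E\rho_s=\mu$ for all $s$. Refinement preserves this property.

\begin{lemma}\label{lem_refine}
Let $b\ge2$, $0<t\le M^5$ and $\epsilon_s=te^{b\min\{s,1-s\}}$. Consider a balanced random route with $\E\mathcal B\le b^2M^2/2$. Refine it at either end by the $t$-channel, and let $\mathcal A'$ and $\mathcal B'$ refer to the new route. Then,
\begin{align}
\E\mathcal A'\le\E\mathcal A+b^2M^2,\qquad\E\mathcal B'\le2b^2M^2.
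\end{align}
The mean of $H$ increases by at most $\E H(\sigma)$ at the active end, where $\sigma$ is as in Lemma~\ref{lem_blob}, and by at most $2b^{3/2}e^{-b/2}M^2/t$ at the passive end.
\end{lemma}

\begin{Proof}
By symmetry, let the active end be $s=0$. First, we fix one value of the route and omit the subscript $s$. Write
\begin{align}
D_{xy}=D\big(q(\cdot|x)\,\|\,q(\cdot|y)\big),\qquad\Delta_{xy}=1-\sum_a\sqrt{q(a|x)q(a|y)},
\end{align}
and let $g=\sum_ap_aH(\rho^a)-H(\rho)$. The forward equation gives
\begin{align}
-\frac{dg}{ds}=\sum_{x\ne y}j(x,y)D_{xy}. \label{diss}
\end{align}
We have $D_{xy}\ge2\Delta_{xy}$ and $j(x,y)+j(y,x)\ge2c(x,y)$. Hence, by \eqref{dI},
\begin{align}
\epsilon\Big(\sum_ap_aI(\rho^a)-I(\rho)\Big)=\sum_{x\ne y}c(x,y)\Delta_{xy}\le-\frac12\frac{dg}{ds}. \label{incI}
\end{align}

Next, let $\phi(j,c)=j\log(j/c)-j+c$. Since $\theta j\le\phi(j,c)+c(e^\theta-1)$, we have $\Psi(j_1-j_2,c)\le\phi(j_1,c)+\phi(j_2,c)$, with equality if $j_1j_2=c^2$. The refined route has $c^a(x,y)=c(x,y)\sqrt{q(a|x)q(a|y)}/p_a$. Substitution gives
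\begin{align}
\sum_ap_a\,\phi\big(j^a(x,y),c^a(x,y)\big)=\phi\big(j(x,y),c(x,y)\big)+\frac12j(x,y)D_{xy}-c(x,y)\Delta_{xy}.
\end{align}
We sum over ordered pairs, drop the last term, and use \eqref{flux} and \eqref{diss}, to get
\begin{align}
\sum_ap_a\sum_{\{x,y\}}\Psi(J^a,c^a)\le\sum_{\{x,y\}}\Psi(J,c)-\frac12\frac{dg}{ds}. \label{incA}
\end{align}

Now, we average over the values of the route. Let $\bar g=\E g$, which is nonnegative and nonincreasing, and let $Z=-\int_0^1\epsilon_s\,\bar g'(s)\,ds$. Multiplying \eqref{incI} and \eqref{incA} by $\epsilon_s$ and integrating,
\begin{align}
\E\mathcal A'\le\E\mathcal A+\frac Z2,\qquad\E\mathcal B'\le\E\mathcal B+\frac Z2. \label{AB}
\end{align}
Mutual information is concave in the input law, and $\E\rho_0=\mu$. Thus, $\bar g(0)\le\E H(\sigma)\le2M^2/t$. Also, $\bar g(s)$ is at most the mean of $H$ on the new route at time $s$. So, \eqref{HI} gives
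\begin{align}
\int_0^1\epsilon_s^2\,\bar g(s)^2\,ds\le M^2\,\E\mathcal B'. \label{g2}
\end{align}
Integrating by parts and using $|\epsilon_s'|\le b\epsilon_s$, we obtain
\begin{align}
Z\le t\bar g(0)+b\int_0^1\epsilon_s\bar g(s)\,ds\le2M^2+bM\sqrt{\frac{b^2M^2+Z}{2}}.
\end{align}
Since $b\ge2$, this implies $Z\le2b^2M^2$, and \eqref{AB} gives the first two claims. Finally, $\int_0^1\epsilon_s^2ds=t^2(e^b-1)/b\ge t^2e^b/(2b)$. As $\bar g$ is nonincreasing, \eqref{g2} gives $\bar g(1)^2\le4b^3e^{-b}M^4/t^2$.
\end{Proof}

\subsection{Localizing the Two Ends}
We now prove our fourth main result.

\begin{theorem}\label{thm4}
In every $\alpha$-cube-connected network, the average age satisfies
\begin{align}
\bar v=O\left(\log n\,\sqrt{\log\log n\cdot\log\log\log n}\right).
\end{align}
\end{theorem}

\begin{Proof}
Let $\kappa=M\sqrt{K\log K}$. By \eqref{vdelta}, it suffices to show that $\delta(\mu,\mu)=O(\kappa)$. Let $b=6\log K$, so that $2b^{3/2}e^{-b/2}\le K^{-2}$ for large $n$. Let $N$ be the least integer with $\kappa K^N\ge M^4$. Then, $N=O(K/\log K)$. For integers $i$, set
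\begin{align}
t_i=\kappa K^{N-i},\qquad h_i=\frac{M^2}{t_i}=Kh_{i-1}.
\end{align}

We start from the constant route $\rho_s=\mu$, $J_s=0$. At stage $i=1,\ldots,N$, we refine by the $t_i$-channel with noise $t_ie^{b\min\{s,1-s\}}$, and we alternate the active end. The initial route has zero action, and its roughness under the first noise is at most $\zeta t_1^2e^b=o(1)$. Between stages, the noise is divided by $K$. This divides the roughness by $K^2\ge4$ and does not increase the action. Hence, Lemma~\ref{lem_refine} applies at every stage, and the final route has
\begin{align}
\E\mathcal A\le Nb^2M^2=O(\kappa^2). \label{total}
\end{align}

Let $\sigma_i$ be the distribution $\sigma^a$ that corresponds to the channel output at stage $i$, and let $\sigma_0=\mu$. Each $\sigma_i$ is $t_i$-concentrated. As the route is balanced, the input of the channel is unconditionally uniform. So, $\sigma_i$ has the law in Lemma~\ref{lem_blob}, and the end observed at stage $i$ has conditional mean $\sigma_i$ given $\sigma_i$. This remains true after later stages, since refinement preserves conditional means.

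Next, we show that the passive end stays close to its last observation. Let $\Pi_i$ be the mean of $H$ at the passive end just after stage $i$, and let $\Pi_0=\Pi_{-1}=0$. This end was active at stage $i-1$ and passive at stage $i-2$. By Lemma~\ref{lem_refine},
\begin{align}
\Pi_i\le\Pi_{i-2}+\E H(\sigma_{i-1})+h_{i-2}. \label{Pi}
\end{align}
Since $\E H(\sigma_{i-1})\le2h_{i-1}$, induction gives $\Pi_i\le4h_{i-1}$. Let $\nu$ and $\nu'$ be the passive end before and after stage $i$. Using convexity, then $\E[\nu'\mid\sigma_{i-1}]=\sigma_{i-1}$, and then \eqref{Pi},
\begin{align}
\E D(\nu\|\sigma_{i-1})\le\E D(\nu'\|\sigma_{i-1})=\Pi_i-\E H(\sigma_{i-1})\le4h_{i-3}+h_{i-2}\le2h_{i-2}. \label{close}
\end{align}

Let $R_i$ be the mean of $\delta$ between the two ends after stage $i$, so that $R_0=\delta(\mu,\mu)$. Let $\rho'$ be the active end after stage $i$, and let $f=\delta(\rho',\cdot)$, which is smooth. Given the earlier stages, the mean of $\rho'$ is the value of that end before stage $i$. Thus, $R_{i-1}=\E\nu(f)$, while $R_i=\E\nu'(f)$. We compare both $\nu$ and $\nu'$ with $\sigma_{i-1}$, using \eqref{transport} for each outcome with $\theta=M/(t_{i-1}\sqrt K)\le1$. By \eqref{close},
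\begin{align}
|R_i-R_{i-1}|\le2\left(\frac{2h_{i-2}}{\theta}+t_{i-1}\theta\right)=\frac{6M}{\sqrt K}. \label{err}
\end{align}

It remains to bound $R_N$. Let $\rho$ and $\nu$ be the active and passive ends of the final route. The last noise is at least $\kappa$, so Lemma~\ref{lem_action} gives
\begin{align}
\delta(\rho,\nu)\le\delta(\rho,\rho)+\frac{\mathcal A}{\kappa}+2\kappa. \label{last1}
\end{align}
For a node $z$, we apply \eqref{transport} with $\sigma=\sigma_N$, $f=\delta(z,\cdot)$ and $\theta=1$, once to $\rho$ and once to the point mass at $z$. This gives
\begin{align}
\delta(z,\rho)\le\delta(z,z)+D(\rho\|\sigma_N)+\log\frac1{\sigma_N(z)}+2\kappa.
\end{align}
We average over $z\sim\rho$ and take expectations. Since $\E[\rho\mid\sigma_N]=\sigma_N$, each of the two middle terms has mean at most the mean Shannon entropy of $\sigma_N$, and hence at most $\log n$. Thus, $\E\delta(\rho,\rho)\le1+2\log n+2\kappa$. With \eqref{total} and \eqref{last1}, we get $R_N=O(\kappa)$.

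Finally, summing \eqref{err} over the stages,
\begin{align}
\delta(\mu,\mu)\le R_N+\frac{6NM}{\sqrt K}=O(\kappa),
\end{align}
which completes the proof.
\end{Proof}

\section{Discussion and Remarks}\label{sec9}
We first comment on what the results say about the tradeoff, and then on their limits.

\subsection{Remarks on the Tradeoff}
\begin{remark}
In an $\alpha$-cube-connected network, only a vanishing fraction of the nodes can have age of order $\log n\log\log n$, by Theorem~\ref{thm4} and Markov's inequality. In a vertex-transitive network, abelian or not, all nodes have age $\bar v$. The recursion is therefore never tight for a vertex-transitive network of this class.
\end{remark}

\begin{remark}
The connectivity of the hypercube is a borderline case. Suppose that the ratio $\log(n/|S|)/\log n$ in \eqref{cube} is raised to a fixed power $\gamma<1$. The sum in the proof of Lemma~\ref{lem_ub} is then $O(\log n/(1-\gamma))$, and every node has logarithmic age. Theorem~\ref{thm2} shows that this fails at $\gamma=1$, even for translation-invariant networks with equal link rates. In particular, the logarithmic age of the hypercube \cite{mm} cannot be deduced from \eqref{cube} and translation invariance alone.
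\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm4} uses the averaging over nodes through the balance condition $\E\rho_s=\mu$. This condition limits the information in each observation and ties each end to its posterior. It fails if one end is a prescribed node, and Theorem~\ref{thm1} shows that the conclusion can then fail too.
\end{remark}

\subsection{Remarks on the Limits of the Results}
\begin{remark}
For general networks, Theorems~\ref{thm2} and \ref{thm4} differ by a factor $\sqrt{\log\log\log n}$. This factor comes from \eqref{err}. An observation leaks a little information to the passive end, and we take $b$ of order $\log K$ to keep the sum of the resulting errors small. We have not determined whether the factor is necessary.
\end{remark}

\begin{remark}
Our upper bounds use both conditions in \eqref{model}. We make no claim for non-reciprocal rates or unbounded budgets. The results are also purely asymptotic. We report no simulations, since $\sqrt{\log\log n}$ is nearly constant over any range of $n$ that can be simulated.
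\end{remark}

\section{Conclusion}\label{sec10}
We asked how much freshness is guaranteed by the edge-isoperimetric inequality of the hypercube, in reciprocal gossip networks with a fixed rate budget per node. For the stalest node, the order $\log n\log\log n$ obtained from the recursion in \cite{su} is best possible. For translation-invariant networks, the best possible guarantee is of order $\log n\sqrt{\log\log n}$, and a diagonal grid attains it. For the average node of an arbitrary network, the same guarantee holds up to a factor $\sqrt{\log\log\log n}$. The gain over the recursion comes from connecting two typical nodes across all scales together, instead of growing one set through the scales in order.

\end{document}
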